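\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}

\title{Worst-Case Networks in Peer Effects Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People tend to behave like their friends, and the network linear-in-means model is the usual tool for asking why. Its parameters are identified once some individuals have friends of friends who are not their own friends, but estimates can converge slowly when degrees are large. We ask how slow the convergence can be, and on which network it is slowest. We show that on every undirected network, two-stage least squares with degree weights has error $O_P(\Delta/\sqrt{n_*})$, where $\Delta$ is the maximum degree and $n_*$ is the number of distinct closed neighborhoods that are not whole components. No condition on degree regularity or clustering is needed, and when errors may be correlated, no estimator has a better guarantee in terms of $\Delta$ and $n_*$. In particular, peer effects can be estimated consistently on every connected network with $n$ nodes and $\Delta\ll n^{1/3}$, and the exponent is sharp. We also find the exact worst-case asymptotic risk over connected networks. It is attained by a ring of cliques joined by single links when the endogenous effect is at least $1-\sqrt2$, and by a ring of cliques that share single members otherwise.
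\end{abstract}

\section{Introduction}
Students whose friends do well at school tend to do well themselves. They may be responding to their friends' achievement, which is an \textit{endogenous} peer effect, or to their friends' backgrounds, which is a \textit{contextual} peer effect. \citet{manski1993} showed that the two cannot be separated when people interact in closed groups, because all members of a group then face the same averages.

Network data offer a way out, since friends need not have the same friends. \citet{bdf2009} study the linear-in-means model
\begin{equation}\label{eq:model}
Y=\alpha1+X\beta+GX\delta+\rho GY+\varepsilon,
\end{equation}
in which $Y$ and $X$ hold the outcomes and covariates of $n$ individuals and $G$ averages over neighbors. They show that if $\beta\rho+\delta\ne0$, one intransitive triad suffices for identification, and they use $G^2X$ as an instrument for $GY$. This covers every connected network other than the complete one.

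When a single large network is observed, identification does not guarantee precision. \citet{wang2025} analyze two-stage least squares (2SLS) on networks whose degrees are all of order $d$ and which have few triangles. The error has order $\sqrt{d/n}$ on unions of complete bipartite graphs, which they single out as the best case, and order $d/\sqrt n$ on random graphs. Their theory leaves out clustered networks, and their simulations on disjoint cliques show 2SLS breaking down. This suggests a question: among connected networks, which one is the worst, and how bad is it?

We first prove a bound that holds on every network. After each observation is weighted by its degree, 2SLS attains the random-graph rate with $d$ replaced by the maximum degree $\Delta$ and $n$ replaced by the number $n_*$ of distinct reference groups. Clustering alone therefore cannot make the rate worse than $\Delta/\sqrt n$. That requires almost everyone to have exactly the same reference group as someone else.

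Connectivity forces $n_*\ge n/\Delta$, so the error on a connected network is $O_P(\sqrt{\Delta^3/n})$. We show that this rate cannot be improved by any estimator that allows for correlated errors, and we compute its exact constant. Two networks compete to be least favorable, and which one wins depends on whether $\rho$ lies above or below $1-\sqrt2$.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets out the estimator and the assumptions. Section \ref{sec:rates} gives the general bound and the matching lower bound. Section \ref{sec:sharp} determines the least favorable connected networks, and Section \ref{sec:conclusion} concludes. Supporting results are proved in the Appendix.

\subsection{Notation}
We write $f\ll g$ for $f=o(g)$, $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when $f\lesssim g\lesssim f$. The minimum is denoted by $\wedge$. Matrices carry the inner product $\langle B,B'\rangle=\Tr(B^TB')$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_2$, and $B_i$ is row $i$ of $B$. For a function, $\|f\|_\infty$ is the supremum of $|f|$ over $[-1,1]$.

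\section{Related Work}\label{sec:related}
The use of spatial lags as instruments goes back to \citet{kp1998}. Identification can come from intransitive links \citep{bdf2009}, from partially overlapping groups \citep{dpr2010}, or from variation in group size \citep{lee2007}. Our two least favorable networks are minimal instances of the first two mechanisms.

The closest work is that of \citet{wang2025}, who obtain the rate $1/\|G^2\|_F$ for 2SLS. They assume near-regular degrees, a ratio of triangles to closed four-step walks that is $o(1/d)$, and convergence of several network moments, and their proofs take $\rho\ge0$. Our bound needs none of these conditions. Their rate is sharper on some networks that satisfy them, but it does not extend to all networks: on our least favorable ones it is too optimistic by a factor of order $\Delta$. Our proof of instrument relevance is similar in spirit to their convexity argument for the linear-in-sums model.

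\citet{hayes2024} show that identified peer effects can be inestimable, with lower bounds expressed through $1/\|G\|_F$. This is of order $\sqrt{d/n}$, the rate that \citet{lee2004} found for quasi-likelihood estimation under collinearity. Likelihood methods draw on the covariances of the outcomes and so rely on independent errors. Our lower bounds are larger, and they concern the setting in which errors may be correlated.

\citet{gibbons2012} warn that higher spatial lags can be weak instruments. \citet{tchuente2019} relates identification to the number of distinct eigenvalues of the network and proposes regularization for highly transitive networks. \citet{canen2026} characterize first-stage strength on Erd\H{o}s--R\'enyi graphs and develop robust inference. To our knowledge, no earlier work determines the worst-case rate over connected networks or the networks that attain it.

Our main tool says that a network for which $G^2$ is nearly a combination of $I$ and $G$ consists mostly of cliques. \citet{jin2025} prove stability results of this kind under a different hypothesis, a bound on the least adjacency eigenvalue. Our bridged ring is a variant of the connected caveman graph of \citet{watts1999}, and the weighted count of common neighbors in our proofs is the resource allocation index of \citet{zhou2009}.

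\section{The Linear-in-Means Model on an Arbitrary Network}\label{sec:model}
\subsection{Degree-Weighted Two-Stage Least Squares}
A \textit{network} is a simple undirected graph on $n$ nodes, none of them isolated. We treat it as fixed. It has adjacency matrix $A$, degrees $d_i$ and maximum degree $\Delta$. Put $D=\mathrm{diag}(d_i)$, $G=D^{-1}A$ and $S=I-\rho G$. Outcomes follow \eqref{eq:model} with a scalar covariate and parameter $\theta=(\alpha,\beta,\delta,\rho)$. With $Z=(1,X,GX,G^2X)$ and $W=(1,X,GX,GY)$, we study
\[
\hat\theta=(Z^TDW)^{-1}Z^TDY,
\]
which we set to zero if the inverse does not exist. On a regular network this is ordinary 2SLS.

The reason for the weights is that $G$ is self-adjoint for the inner product $\langle y,y'\rangle_D=y^TDy'$, with spectrum in $[-1,1]$. Writing $\pi=\beta\rho+\delta$, the endogenous regressor is
\begin{equation}\label{eq:GY}
GY=\frac{\alpha}{1-\rho}1+\beta GX+\pi G^2S^{-1}X+GS^{-1}\varepsilon.
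\end{equation}

\subsection{Regularity Assumptions}
\begin{assumption}[Covariates]\label{a:x}
The $X_i$ are i.i.d.\ from a fixed law with mean $\mu$, variance $\sigma^2>0$ and finite fourth moment. We write $V=X-\mu1$.
\end{assumption}
\begin{assumption}[Errors]\label{a:e}
$E[\varepsilon\mid X]=0$ and $E[\varepsilon\varepsilon^T\mid X]\preceq\sigma_\varepsilon^2I$ for a fixed $\sigma_\varepsilon>0$.
\end{assumption}
\begin{assumption}[Parameters]\label{a:p}
$\theta$ lies in a fixed compact set $\Theta$ with nonempty interior, on which $|\rho|<1$ and $\pi\ne0$.
\end{assumption}
Assumption \ref{a:e} permits heteroskedasticity and correlation between the unobservables of friends. Unless stated otherwise, constants depend only on $\Theta$, $\sigma_\varepsilon$ and the law of $X_1$.

\subsection{Network Quantities}
Let $N_i$ be the set of neighbors of $i$. We call $N[i]=N_i\cup\{i\}$ the \textit{reference group} of $i$, and we call two nodes \textit{twins} if their reference groups are equal.

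\begin{definition}
A node is \textit{open} if some node lies at distance two from it. The \textit{effective size} $n_*$ of the network is the number of distinct reference groups among its open nodes.
\end{definition}

Thus $n_*=0$ exactly for disjoint unions of cliques. If no component is complete, then
\begin{equation}\label{eq:nstar}
n_*\ge n/\Delta.
\end{equation}
Indeed, in a component with more than $\Delta+1$ nodes every node $i$ is open, and its class of twins is a proper subset of $N[i]$. A smaller incomplete component has two nodes at distance two, so it contributes at least $2$ to $n_*$.

To a monic quadratic $P(\lambda)=\lambda^2-a\lambda-b$ we attach a symmetric matrix and a number,
\[
M=DP(G)=AD^{-1}A-aA-bD,\qquad \chi=1-a\rho-b\rho^2.
\]
The strength of the instrument will be measured by
\[
K=\min_{a,b}\|D^{1/2}P(G)\|_F^2=\min_{a,b}\sum_i\frac{\|M_i\|^2}{d_i}.
\]
Except in the lower bounds, $P$ denotes the minimizer, so that $\|M\|_F^2\le\Delta K$.

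\section{Worst-Case Rates in Linear-in-Means}\label{sec:rates}
\subsection{Two-Stage Least Squares Estimation on Every Network}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:x}--\ref{a:p}, there is a constant $C$ such that on every network with $n_*\ge1$,
\[
E\big[(\hat\rho-\rho)^2\wedge1\big]+E\big[(\hat\delta-\delta)^2\wedge1\big]\le C\,\frac{\Delta^2}{n_*}.
\]
\end{theorem}
Together with \eqref{eq:nstar}, this gives the following.
\begin{cor}\label{cor:third}
Suppose that $\Delta\ll n^{1/3}$ and that the network is connected, or more generally has no complete component. Then $\hat\rho$ and $\hat\delta$ are consistent, with error $O_P(\sqrt{\Delta^3/n})$.
\end{cor}

An Erd\H{o}s--R\'enyi graph with expected degree $\log n\ll d\ll\sqrt n$ has $n_*=n$ and $\Delta\asymp d$ with high probability, so we recover the rate $d/\sqrt n$. Theorem \ref{thm:upper} gives $\Delta/\sqrt n$ whenever a fixed fraction of the nodes are open and have no twin, however many triangles there are. The weights cannot be dropped:

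\begin{prop}\label{prop:unweighted}
There are $\rho\in(0,1)$ and a sequence of networks with $\Delta=25$ and no complete component on which unweighted 2SLS is inconsistent for $\rho$, even with i.i.d.\ normal errors and $\pi\ne0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Orthogonality refers to $\langle\cdot,\cdot\rangle_D$ throughout. Let $x$ be the residual of $X$ on $1$, let $z_1$ be the residual of $GX$ on $(1,X)$, and let $z$ be the residual of $G^2X$ on $(1,X,GX)$. The normal equations give
\begin{equation}\label{eq:normal}
\hat\rho-\rho=\frac{\langle z,\varepsilon\rangle_D}{\langle z,GY\rangle_D},\qquad
\hat\delta-\delta=\frac{\langle z_1,\varepsilon\rangle_D-(\hat\rho-\rho)\langle z_1,GY\rangle_D}{\|z_1\|_D^2}.
\end{equation}
Two results show that $z$ is large. The first is purely combinatorial and is the main step.

\begin{prop}\label{prop:K}
There is an absolute constant $c_0>0$ such that every network has $K\ge c_0n_*/\Delta$.
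\end{prop}
\begin{prop}\label{prop:z}
If $K\ge\Delta$, then with probability $1-O(\Delta/K)$ the matrix $Z$ has full column rank and $\|z\|_D^2\ge\sigma^2K/2$.
\end{prop}

The theorem is trivial if $\Delta^2/n_*>c_0$, so we may assume $K\ge\Delta$. Fix $X$ in the event of Proposition \ref{prop:z}.

We next show that the first stage cannot cancel. For every monic quadratic $P$, multiplying through by $1-\rho\lambda$ verifies that
\begin{equation}\label{eq:identity}
\frac{\chi\lambda^2}{1-\rho\lambda}=\frac{P(\lambda)}{1-\rho\lambda}+(a+b\rho)\lambda+b.
\end{equation}
The functional $\hat\nu(f)=\langle x,f(G)x\rangle_D$ is a positive measure on $[-1,1]$. Since $G1=1$, we have $z=\hat P(G)x$, where $\hat P$ is the monic orthogonal quadratic of $\hat\nu$. The zeros of an orthogonal polynomial are real and lie in any interval that supports the measure \citep[Theorem 3.3.1]{szego}. If $\lambda_1,\lambda_2$ are those of $\hat P$, the associated number is therefore $\hat\chi=(1-\rho\lambda_1)(1-\rho\lambda_2)\in(0,4]$. By \eqref{eq:identity},
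\begin{equation}\label{eq:first}
\langle z,G^2S^{-1}X\rangle_D=\frac{\langle z,S^{-1}z\rangle_D}{\hat\chi}\ge\frac{\|z\|_D^2}{8}.
\end{equation}

Similarly, $z_1=(G-\lambda_0I)x$ with $|\lambda_0|\le1$, and $\|z\|_D\le\|Gz_1\|_D\le\|z_1\|_D$. For $f(\lambda)=\beta\lambda+\pi\lambda^2/(1-\rho\lambda)$,
\begin{equation}\label{eq:second}
|\langle z_1,f(G)X\rangle_D|=|\langle z_1,(f(G)-f(\lambda_0)I)x\rangle_D|\le\|f'\|_\infty\|z_1\|_D^2.
\end{equation}

It remains to bound the noise. For any vector $y$ determined by $X$ and any function $\varphi$, Assumption \ref{a:e} gives
\begin{equation}\label{eq:noise}
E\big[\langle y,\varphi(G)\varepsilon\rangle_D^2\mid X\big]\le\sigma_\varepsilon^2\|D\varphi(G)y\|^2\le\sigma_\varepsilon^2\Delta\|\varphi\|_\infty^2\|y\|_D^2.
\end{equation}
Hence
\[
e=\sum_{y\in\{z,z_1\}}\frac{|\langle y,\varepsilon\rangle_D|+|\langle y,GS^{-1}\varepsilon\rangle_D|}{\|y\|_D^2}
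\]
satisfies $E[e^2\mid X]\lesssim\Delta/K$. If $e\le|\pi|/16$, then \eqref{eq:GY}, \eqref{eq:normal}, \eqref{eq:first} and \eqref{eq:second} show that $Z^TDW$ is invertible and that $|\hat\rho-\rho|+|\hat\delta-\delta|\lesssim e$. Otherwise $e^2\gtrsim1$. In both cases the truncated losses are $O(e^2)$. Adding the probability of the exceptional event, the risk is $O(\Delta/K)$, and Proposition \ref{prop:K} finishes the proof.
\end{proof}

\subsection{Lower Bounds from Rings of Cliques}
\begin{definition}
Let $q\ge5$. For $\Delta\ge3$ and $1\le h\le\Delta/2$, the \textit{$h$-bridged ring} consists of $q$ disjoint cliques of size $\Delta$ arranged in a cycle. Consecutive cliques are joined by $h$ links, called bridges, and no node lies on two bridges. For even $\Delta=2m\ge6$, the \textit{overlapping ring} consists of $q$ cliques of size $m+1$ arranged in a cycle. Consecutive cliques share one node, and all other pairs of cliques are disjoint.
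\end{definition}

Both networks are connected and have maximum degree $\Delta$. The $h$-bridged ring has $n=q\Delta$ and $2qh\le n_*\le3qh$, so varying $h$ produces every order of effective size between $n/\Delta$ and $n$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that on every $h$-bridged ring, every estimator $\tilde\rho$ satisfies
\[
\sup E\big[(\tilde\rho-\rho)^2\wedge1\big]\ge c\Big(1\wedge\frac{\Delta^2}{n_*}\Big),
\]
where the supremum is over $\theta\in\Theta$ and error laws satisfying Assumption \ref{a:e}. This remains true if Assumption \ref{a:x} is replaced by any joint law of $X$ with $E(X_i-\mu)^2\le\sigma^2$ for all $i$.
\end{theorem}

Taking $h=1$ shows that the exponent in Corollary \ref{cor:third} is sharp. Once $\Delta\gtrsim n^{1/3}$, there are connected networks on which no estimator is uniformly consistent. By the last sentence of the theorem, an experimenter cannot avoid this through the design of a bounded treatment.

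\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use explicit polynomials in place of the minimizer.

\begin{prop}\label{prop:rings}
On the $h$-bridged ring take $b=1/(\Delta-1)$ and $a=1-b$. Then $\sum_i\|M_i\|_1^2\lesssim n_*$. On the overlapping ring take $b=1/m$ and $a=1-2/m$. With these choices, as $\Delta\to\infty$,
\[
\frac{\Delta^3}{n}\|S^{-1}P(G)\|_F^2\to
\begin{cases}2&\text{on the $1$-bridged ring},\\ 4/(1-\rho)^2&\text{on the overlapping ring}.\end{cases}
\]
\end{prop}

Fix an interior point $\theta$ of $\Theta$ and $\gamma\in(0,1)$. On the bridged ring $\chi=(1-\rho)(1+b\rho)\ge(1-\rho)/2$. The same lower bound holds on the overlapping ring for large $\Delta$. Define a path $\theta_\zeta$ by
\[
\rho_\zeta=\rho+\zeta,\qquad\beta_\zeta=\beta-\frac{\zeta\pi}{\chi}b,\qquad\delta_\zeta=\delta-\beta\zeta-\frac{\zeta\pi}{\chi}(a+b\rho),
\]
with $\alpha_\zeta$ chosen to keep $(\alpha+\mu\beta+\mu\delta)/(1-\rho)$ unchanged. Then $\|\theta_\zeta-\theta\|\lesssim|\zeta|$, and comparing coefficients gives
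\[
(\beta_\zeta+\delta_\zeta\lambda)(1-\rho\lambda)-(\beta+\delta\lambda)(1-\rho_\zeta\lambda)=\frac{\zeta\pi}{\chi}P(\lambda).
\]
Let $S_\zeta=I-\rho_\zeta G$. Under $\theta_\zeta$, take the errors to be $\varepsilon=\gamma\sigma_\varepsilon S_\zeta S^{-1}\xi$, where $\xi\sim N(0,I)$ is independent of $X$. All degrees are at least $\Delta/2$, so $\|f(G)\|_2\le\sqrt2\|f\|_\infty$ for every $f$. It follows that $\|S_\zeta S^{-1}-I\|_2\lesssim|\zeta|$. Thus Assumption \ref{a:e} holds and $\theta_\zeta\in\Theta$ whenever $|\zeta|$ is below a constant depending on $\theta$, $\Theta$ and $\gamma$. Under this law,
\begin{equation}\label{eq:shift}
SY=\alpha1+\beta X+\delta GX+\frac{\zeta\pi}{\chi}S_\zeta^{-1}P(G)V+\gamma\sigma_\varepsilon\xi,
\end{equation}
which is a Gaussian location model given $X$.

Now take the bridged ring and $\gamma=1/2$. The Kullback--Leibler divergence between the laws of $(X,Y)$ at $\zeta$ and at $0$ is at most a constant times
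\[
\frac{\zeta^2}{\Delta^2}E\|MV\|^2\le\frac{\zeta^2\sigma^2}{\Delta^2}\sum_i\|M_i\|_1^2\lesssim\frac{\zeta^2n_*}{\Delta^2}.
\]
This uses only $EV_i^2\le\sigma^2$. Let $\zeta$ be a small constant multiple of $1\wedge(\Delta/\sqrt{n_*})$. By Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two laws, $\tilde\rho$ must then miss by at least $\zeta/2$ with probability at least $1/4$.
\end{proof}

\section{Least Favorable Connected Networks}\label{sec:sharp}
We now determine the constant in Corollary \ref{cor:third}. Consider a sequence of connected networks with $1\ll\Delta\ll n^{1/3}$, and fix an interior point $\theta$ of $\Theta$. The local asymptotic risk of an estimator is
\[
\mathcal R(\tilde\rho)=\sup_{T>0}\ \limsup_{n\to\infty}\ \sup\ E_{\theta'}\Big[\frac n{\Delta^3}(\tilde\rho-\rho')^2\wedge T\Big],
\]
where the inner supremum is over $\|\theta'-\theta\|\le T\sqrt{\Delta^3/n}$ and error laws satisfying Assumption \ref{a:e}. Put
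\[
\mathcal V(\theta)=\frac{\sigma_\varepsilon^2(1-\rho)^2}{\sigma^2(\beta\rho+\delta)^2}\max\Big\{\frac12,\ \frac{(1-\rho)^2}{4}\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{a:x}--\ref{a:p} hold, and let $1\ll\Delta\ll n^{1/3}$.
\begin{enumerate}
\item[(a)] On every sequence of connected networks, $\mathcal R(\hat\rho)\le\mathcal V(\theta)$.
\item[(b)] Every estimator has $\mathcal R(\tilde\rho)\ge\mathcal V(\theta)$ on $1$-bridged rings if $\rho\ge1-\sqrt2$, and on overlapping rings if $\rho\le1-\sqrt2$.
\item[(c)] If $\mathcal R(\hat\rho)>0$ on a sequence of connected networks, then along a subsequence all but $o(n)$ nodes can be divided into sets of twins of size $(1+o(1))m$, for some $m\asymp\Delta$.
\end{enumerate}
\end{theorem}

The change at $1-\sqrt2$ comes from the social multiplier. A bridge creates instrument variation at its two endpoints only, and their cliques barely feed it back. A shared member creates variation common to a whole clique, which feedback scales by $1/(1-\rho)$. When $\rho$ is sufficiently negative, this damps the signal enough to make overlapping groups the harder case.

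\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For (a) and (c), $P$ is again the minimizer that defines $K$. Let $J=\langle M,(D-\rho A)^{-1}M\rangle$. We need a linear expansion of the estimator and a sharp bound on its variance.

\begin{prop}\label{prop:expansion}
If $K\gg\Delta$, then along any sequence of parameters in $\Theta$ and error laws satisfying Assumption \ref{a:e},
\[
\hat\rho-\rho=\frac{\chi\,V^TM\varepsilon}{\pi\sigma^2J}+o_P\big(\sqrt{\Delta/K}\big).
\]
\end{prop}
\begin{prop}\label{prop:extremal}
For connected networks with $1\ll\Delta\ll n^{1/3}$, and with $\chi$ and $J$ evaluated at any $\rho_n\to\rho\in(-1,1)$,
\[
\limsup_{n\to\infty}\frac{n}{\Delta^3}\,\frac{\chi^2\|M\|_F^2}{J^2}\le(1-\rho)^2\max\Big\{\frac12,\frac{(1-\rho)^2}{4}\Big\}.
\]
If the left side is positive, the conclusion of Theorem \ref{thm:sharp}(c) holds.
\end{prop}

Proposition \ref{prop:K} and \eqref{eq:nstar} give $\Delta/K\lesssim\Delta^3/n\to0$. The truncated loss is bounded and Lipschitz, so the remainder in Proposition \ref{prop:expansion} does not affect $\mathcal R(\hat\rho)$. Since $E(V^TM\varepsilon)^2\le\sigma^2\sigma_\varepsilon^2\|M\|_F^2$, Proposition \ref{prop:extremal} yields (a) and (c).

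For (b), use the polynomials of Proposition \ref{prop:rings} and the family \eqref{eq:shift}, with $\zeta=v\sqrt{\Delta^3/n}$ for fixed $v\in\mathbb R$. Put
\[
y=\sqrt{\frac{\Delta^3}{n}}\,\frac{\pi}{\chi\gamma\sigma_\varepsilon}S^{-1}P(G)V.
\]
The matrix $S^{-1}P(G)$ has bounded spectral norm and diverging Frobenius norm, so $\|y\|^2$ concentrates at its mean by \eqref{eq:quad} in the Appendix. Since $\chi\to1-\rho$, Proposition \ref{prop:rings} gives $\|y\|^2\to_P\mathcal I:=1/(\gamma^2\mathcal V(\theta))$ on the ring named in (b). Because $\|S_\zeta^{-1}S-I\|_2\to0$, the log likelihood ratio of $v$ against $0$ is, under $v=0$,
\[
v\,y^T\xi-\tfrac12v^2\mathcal I+o_P(1),\qquad y^T\xi\to_DN(0,\mathcal I).
\]
The family is thus locally asymptotically normal. For such a family, the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vdvw} states that for any estimators $\tilde v$ and any symmetric loss $l\ge0$ that is continuous and nondecreasing on $[0,\infty)$,
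\[
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{v\in F}E_v\,l(\tilde v-v)\ge E\,l\big(N(0,1/\mathcal I)\big).
\]
Take $\tilde v=\sqrt{n/\Delta^3}(\tilde\rho-\rho)$ and $l(v)=v^2\wedge T_0$. Each finite $F$ is covered by the supremum in $\mathcal R$ once $T$ is large. Letting $T_0\to\infty$ and $\gamma\to1$ proves (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Manski's reflection problem arises when people share a reference group. We have shown that, quantitatively, this is the only way in which the friends-of-friends instrument can be weaker than it is on a random graph with the same maximum degree. The resulting guarantee depends on two numbers that can be read off the network before outcomes are collected. Among connected networks it gives the threshold $\Delta\asymp n^{1/3}$, and degree-weighted 2SLS attains the exact worst-case risk.

These are worst-case statements, and particular networks can do better. For instance, cliques of unequal sizes have $n_*=0$ and may still be informative. The lower bounds also rely on errors being allowed to correlate. Directed networks, neighborhood fixed effects and the linear-in-sums model remain open, since our first-stage argument uses both the self-adjointness of $G$ and the fact that $G$ preserves the span of the intercept.

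\appendix
\section{Appendix}
\subsection{Auxiliary Results on Common Neighbors}
For a set of nodes $U$, let $w(U)=\sum_{u\in U}1/d_u$. Put $t_{ij}=w(N_i\cap N_j)=(AD^{-1}A)_{ij}$, so that $\sum_jt_{ij}=d_i$ and
\[
M_{ii}=t_{ii}-bd_i,\qquad M_{ij}=t_{ij}-a\quad(j\in N_i),\qquad M_{ij}=t_{ij}\quad(j\notin N[i]).
\]
The sets $N_u\cap N_i$ and $N_u\cap N_v$ lie in $N_u$ and meet inside $N_i\cap N_v$. Hence for all nodes $i,u,v$,
\begin{equation}\label{eq:tri}
t_{iu}+t_{uv}\le t_{uu}+t_{iv}.
\end{equation}
Define
\[
k_i=\frac{\|M_i\|^2}{d_i},\qquad\ell_i=\frac1{d_i}\sum_{j\notin N[i]}t_{ij},\qquad\omega_i=\frac1{d_i}\sum_{j\in N_i}w(N_i\setminus N[j]),
\]
and note that $K=\sum_ik_i$.

\begin{lemma}\label{lem:aux}
For every node $i$:
\begin{enumerate}
\item[(i)] $\ell_i\le\Delta k_i$;
\item[(ii)] $t_{ii}=1+\omega_i-\ell_i$, and consequently $\sum_i\omega_i=\sum_i\ell_i\le\Delta K$;
\item[(iii)] $|\ell_i-P(1)|\le\sqrt{2k_i}$;
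\item[(iv)] if $i$ is open, then $\ell_i\ge(d_i+1)^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero $t_{ij}$ is at least $1/\Delta$, so $t_{ij}\le\Delta t_{ij}^2$. This gives (i). For (ii),
\[
d_i\omega_i=\sum_{j\in N_i}\Big(t_{ii}-t_{ij}-\frac1{d_j}\Big)=d_it_{ii}-\sum_{j\in N[i]}t_{ij}=d_i(t_{ii}-1+\ell_i),
\]
and $\sum_it_{ii}=n$. For (iii), row $i$ of $M$ sums to $P(1)d_i$, and $|\sum_{j\in N[i]}M_{ij}|\le\sqrt{(d_i+1)d_ik_i}$. For (iv), some $u\in N_i$ has a neighbor outside $N[i]$. It has at least $\max(1,d_u-d_i)$ such neighbors, so $d_i\ell_i\ge\max(1,d_u-d_i)/d_u\ge1/(d_i+1)$.
\end{proof}

\subsection{The Structure of Networks with a Weak Instrument}
In this subsection all implied constants are absolute.

\begin{lemma}\label{lem:structure}
There is an absolute $\eta_0\in(0,1)$ such that for every network and every $\eta\in(0,\eta_0]$ there are disjoint sets $B_1,\dots,B_q$ ($q\ge0$), called cores, with the following properties.
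\begin{enumerate}
\item[(a)] The nodes of $B_s$ have a common reference group $\bar B_s$. It meets no other core, and $w(\bar B_s\setminus B_s)\le\eta$.
\item[(b)] If $q\ge1$, then $a=1+O(\eta)$ and $0<b=O(\eta)$. Moreover, $|B_s|$ and $|\bar B_s|$ are both $(1+O(\eta))m$, where $m=1/b$.
\item[(c)] At most $4\Delta K/\eta^3$ open nodes lie outside the cores.
\item[(d)] At most $9\Delta K$ cores consist of open nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $i$ \textit{bad} if $\Delta k_i+\omega_i>\eta^2$. By Lemma \ref{lem:aux}(ii), there are at most $2\Delta K/\eta^2$ bad nodes. Call $i$ \textit{good} if it is not bad and $d_i+1\ge1/\eta$. By Lemma \ref{lem:aux}(i) and (iv), a node that is neither good nor bad is not open. Its component therefore has fewer than $1/\eta$ nodes and contains no good node.

Let $i$ be good. Then $\|M_i\|\le\eta$, $1/d_i=O(\eta)$ and $\ell_i,\omega_i\le\eta^2$. Lemma \ref{lem:aux}(ii) gives $t_{ii}=1+O(\eta)$. The average of $t_{ij}$ over $j\in N_i$ is $1-\ell_i-t_{ii}/d_i=1+O(\eta)$. Every entry of $M_i$ is at most $\eta$ in absolute value, so
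\begin{equation}\label{eq:good}
a=1+O(\eta),\quad bd_i=1+O(\eta),\quad t_{ij}=1+O(\eta)\ \ (j\in N[i]),\quad t_{ij}\le\eta\ \ (j\notin N[i]).
\end{equation}

\textit{Adjacent good nodes are twins.} If $i$ and $u$ are good and adjacent and $v\in N_u$, then \eqref{eq:tri} and \eqref{eq:good} give $t_{iv}\ge1-O(\eta)>\eta$, so $v\in N[i]$. Thus $N[u]\subseteq N[i]$, and the reverse inclusion follows by symmetry.

The good nodes therefore fall into classes of twins with no links between classes. If a class $B$ has reference group $\bar B$, then all nodes of $\bar B\setminus B$ are bad. Declare $B$ a core if $w(\bar B\setminus B)\le\eta$. This gives (a). For $i$ in a core,
\[
\frac{|B|-1}{d_i}=t_{ii}-w(\bar B\setminus B)=1+O(\eta),
\]
which with \eqref{eq:good} gives (b). For any set $U$ we have $\sum_iw(N_i\cap U)=|U|$. Taking $U$ to be the set of bad nodes shows that at most $2\Delta K/\eta^3$ good nodes lie outside the cores. This gives (c).

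For (d), let $B_s$ consist of open nodes. Choose a link $uv$ with $u\in\bar B_s\setminus B_s$ and $v\notin\bar B_s$. There are two cases.

If $d_u\ge3m/2$, then each row $M_i$ with $i\in B_s$ has at least $d_u-d_i$ entries of size at least $1/d_u$. Hence
\[
\sum_{i\in B_s}k_i\ge\sum_{i\in B_s}\frac{d_u-d_i}{d_id_u^2}\ge\frac{1/3-O(\eta)}{\Delta}.
\]

If $d_u<3m/2$, then $u$ belongs to no other $\bar B_{s'}$, since it would be adjacent to all nodes of two cores. For $i\in B_s$, \eqref{eq:tri} and \eqref{eq:good} give $t_{uu}-t_{uv}\ge t_{iu}-t_{iv}\ge1-O(\eta)$. Therefore
\[
M_{uu}-M_{uv}=t_{uu}-t_{uv}+a-\frac{d_u}{m}\ge\frac12-O(\eta),
\]
and so $k_u\ge(1/8-O(\eta))/\Delta$.

Different cores use disjoint sets of rows. For small $\eta_0$, each core of open nodes thus contributes at least $1/(9\Delta)$ to $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:K}]
Each core has a single reference group, so Lemma \ref{lem:structure} gives $n_*\le(9+4\eta_0^{-3})\Delta K$.
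\end{proof}

\subsection{2SLS Analysis}
For symmetric $B$, direct expansion gives
\begin{equation}\label{eq:quad}
E[V^TBV]=\sigma^2\Tr B,\qquad\mathrm{Var}(V^TBV)\le2E[V_1^4]\,\|B\|_F^2.
\end{equation}
The functional $\nu(f)=\Tr(Df(G))$ is a positive measure on $[-1,1]$, and $\nu(f^2)=\|D^{1/2}f(G)\|_F^2$. Suppose $K>0$. Then $\nu$ has monic orthogonal polynomials $P_0$, $P_1$ and $P_2=P$, with zeros in $[-1,1]$. It follows that $\|P_j\|_\infty\le4$ and that
\begin{equation}\label{eq:chiJ}
(1-|\rho|)^2\le\chi\le4,\qquad J=\nu\Big(\frac{P^2}{1-\rho\lambda}\Big)\ge\frac K2.
\end{equation}
Also $\nu(P_j^2)\ge\nu((\lambda^{2-j}P_j)^2)\ge K$. The orthonormal polynomials $\phi_j=P_j/\sqrt{\nu(P_j^2)}$ therefore satisfy $\|\phi_j\|_\infty^2\le16/K$.

\begin{lemma}\label{lem:lln}
If $K\ge\Delta$ and $f=\phi_j\phi_k\varphi$ with $j,k\le2$, then $E(\hat\nu(f)-\sigma^2\nu(f))^2\lesssim\|\varphi\|_\infty^2\Delta/K$.
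\end{lemma}
\begin{proof}
We have $V=x+\bar V1$, where $\bar V=\sum_id_iV_i/\sum_id_i$. Hence
\[
\hat\nu(f)=V^TDf(G)V-f(1)\|\bar V1\|_D^2.
\]
By \eqref{eq:quad}, the first term has mean $\sigma^2\nu(f)$ and variance of order at most
\[
\|Df(G)\|_F^2\le\Delta\nu(f^2)\le16\|\varphi\|_\infty^2\Delta/K.
\]
For the second term, $|f(1)|\le16\|\varphi\|_\infty/K$ and $E\|\bar V1\|_D^4\lesssim(\sum_id_i^2/\sum_id_i)^2\le\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:z}]
By Lemma \ref{lem:lln} and Chebyshev's inequality, the matrix $(\hat\nu(\phi_j\phi_k))_{j,k\le2}$ dominates $\sigma^2I/2$ with probability $1-O(\Delta/K)$. On this event, $\|p(G)x\|_D^2\ge\sigma^2\nu(p^2)/2$ for every polynomial $p$ of degree at most two. The vectors $x,Gx,G^2x$ are then linearly independent, and they are orthogonal to $1$. Taking $p=\hat P$ gives the bound on $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
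Let $y=P(G)x=\sqrt K\phi_2(G)x$. By Lemma \ref{lem:lln}, the Gram matrix of the vectors $\phi_j(G)x$ tends to $\sigma^2I$ in probability. The vector $y-z$ is the projection of $y$ on the first two of them, so $\|y\|_D^2=O_P(K)$ and $\|y-z\|_D^2=o_P(K)$. Moreover,
\[
\|P(G)V-y\|_D^2=P(1)^2\|\bar V1\|_D^2=O_P(\Delta)=o_P(K).
\]
By \eqref{eq:noise},
\[
\langle z,\varepsilon\rangle_D=V^TM\varepsilon+o_P(\sqrt{\Delta K}),\qquad V^TM\varepsilon=O_P(\sqrt{\Delta K}),\qquad\langle z,GS^{-1}\varepsilon\rangle_D=o_P(K).
\]
Next, \eqref{eq:identity} and Lemma \ref{lem:lln} give
\[
\chi\langle z,G^2S^{-1}X\rangle_D=\langle z,S^{-1}y\rangle_D=\langle y,S^{-1}y\rangle_D+o_P(K)=\sigma^2J+o_P(K).
\]
By \eqref{eq:GY} and \eqref{eq:chiJ}, $\langle z,GY\rangle_D=(1+o_P(1))\pi\sigma^2J/\chi$. Substituting in \eqref{eq:normal} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unweighted}]
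Consider a network with two components. One is a star with $25$ leaves. The other is a cycle of $100$ nodes in which nodes two steps apart are also joined, so that it is $4$-regular with $100$ triangles. Let $\Omega=G^2-a'G-b'I$ be the Frobenius residual of $G^2$ on $I$ and $G$. Since $\Tr G=0$,
\[
a'=\frac{\langle G^2,G\rangle}{\|G\|_F^2}=\frac{600/64}{50.04}>0.18,\qquad b'=\frac{\Tr G^2}{126}>0.
\]
Let $\psi(\rho)=\langle\Omega,G^2S^{-1}\rangle$, so that $\psi(0)=\|\Omega\|_F^2>0$. As $\rho\to1$, $(1-\rho)G^2S^{-1}$ tends to the block diagonal matrix $\Pi$ whose rows are the stationary distributions of the components. We have $\langle I,\Pi\rangle=\langle G^2,\Pi\rangle=2$ and $\langle G,\Pi\rangle=1+25/2+1/50$. Thus $\langle\Omega,\Pi\rangle=2-13.52a'-2b'<0$, and $\psi(\rho)=0$ for some $\rho\in(0,1)$.

Fix this $\rho$ and take disjoint copies of the network, extending $\Omega$ block by block. The unweighted estimator has error $\tilde z^T\varepsilon/\tilde z^TGY$, where $\tilde z$ is the ordinary residual of $G^2X$ on $(1,X,GX)$. The copies are i.i.d., so $\tilde z$ equals $\Omega V$ plus a combination of $1,V,GV$ with coefficients $O_P(n^{-1/2})$. By \eqref{eq:GY}, each copy contributes to $(\Omega V)^TGY$ a term of finite variance and mean $\sigma^2\pi\psi(\rho)=0$. Hence $\tilde z^TGY=O_P(\sqrt n)$, while $\tilde z^T\varepsilon/\sqrt n$ has a nondegenerate normal limit. The ratio does not tend to zero.
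\end{proof}

\subsection{The Sharp Variance Bound}
Write $L=(D-\rho A)/\Delta$. Since $-D\preceq A\preceq D$, we have $0\prec L\preceq(1+|\rho|)I$.

\begin{proof}[Proof of Proposition \ref{prop:extremal}]
We write $\rho$ for $\rho_n$ and put $g=2/(1-\rho)$. By \eqref{eq:chiJ}, $\chi^2\|M\|_F^2/J^2\le64\Delta/K$, so the limit is zero along any subsequence with $K\gg n/\Delta^2$. We may therefore assume that $K\lesssim n/\Delta^2$, and we let constants depend on this bound.

\textit{Step 1: cores.} Apply Lemma \ref{lem:structure} with $\eta=\Delta^{-1/4}$. Every node is open, so the set $R$ of nodes outside the cores has size $o(n)$, and $q=(1+o(1))n/m$. Part (d) gives $q\lesssim n/\Delta$. Hence $\kappa=m/\Delta$ satisfies $1\lesssim\kappa\le1+o(1)$. This proves the last assertion of the proposition. We also have $q\to\infty$, $\|M\|_F^2\lesssim q$, $a\to1$ and $\chi=1-\rho+o(1)$. It remains to show that
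\begin{equation}\label{eq:goal}
\frac{\Delta^2J^2}{\|M\|_F^2}\ge\big(2\wedge g^2-o(1)\big)\frac n\Delta.
\end{equation}

\textit{Step 2: most cores have little of $R$ nearby.} Some node has $k_i\le K/n$, so Lemma \ref{lem:aux}(i) and (iii) give $|P(1)|\lesssim1/\Delta$. Let $H_s$ be the set of nodes of $R$ at distance exactly two from $B_s$. If $v\in H_s$, then $B_s$ contributes at least $|B_s|/\Delta\gtrsim1$ to $d_v\ell_v$. Using Lemma \ref{lem:aux}(iii) again,
\[
\sum_sw(H_s)\lesssim\sum_{v\in R}\ell_v\le|R|\,|P(1)|+\sqrt{2|R|K}=o(q).
\]
By Markov's inequality, $w(H_s)=o(1)$ uniformly over all but $o(q)$ indices $s$, which we call \textit{clean}. If $s$ is clean and $u\in\bar B_s$, then $N_u\cap R\subseteq(\bar B_s\setminus B_s)\cup H_s$, so
\begin{equation}\label{eq:clean}
w(N_u\cap R)=o(1).
\end{equation}

\textit{Step 3: overlaps.} Join two indices $s\ne s'$ when $\bar B_s\cap\bar B_{s'}\ne\emptyset$. Suppose this auxiliary graph has $r$ components, and choose a spanning forest with $q-r$ edges. Let $\Lambda$ be the symmetric $0$--$1$ matrix with ones on $B_s\times B_{s'}$ and $B_{s'}\times B_s$ for each forest edge $ss'$. It has $(2+o(1))(q-r)m^2$ ones. Each marks a nonadjacent pair with a common neighbor, so $M_{ij}\ge1/\Delta$ there.

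Every column $y$ of $\Lambda$ is the indicator of a union of cores. On those cores, $Ly$ equals $(1-\rho)\kappa+o(1)$. Elsewhere it is bounded by $1$ and supported on the corresponding sets $\bar B_s\setminus B_s$, which have $o(\|y\|^2)$ nodes in total. Thus
\begin{equation}\label{eq:Lambda}
\|L\Lambda-(1-\rho)\kappa\Lambda\|_F=o(1)\|\Lambda\|_F.
\end{equation}

\textit{Step 4: bridges.} Let $U_1,\dots,U_r$ be the unions of the sets $\bar B_s$ over the components of the auxiliary graph. They are disjoint. Contract each to a point, and choose a rooted spanning tree of the resulting connected network. For each $U_j$ that is not the root and has only clean indices, the edge to its parent comes from a link $u_jv_j$ with $u_j\in U_j$ and $v_j\notin U_j$. This gives $r-o(q)$ distinct links.

A common neighbor of $u_j$ and $v_j$ cannot lie in a core $B_s$. If it did, both would belong to $\bar B_s$, and then $\bar B_s\subseteq U_j$. By \eqref{eq:clean}, $t_{u_jv_j}=o(1)$, so $M_{u_jv_j}=-1+o(1)$.

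Let $\Gamma_0$ be the $0$--$1$ matrix with ones at the positions $(u_j,v_j)$, and let $\Gamma=\Gamma_0+\Gamma_0^T$. The $u_j$ are distinct, so $\|A\Gamma_0^T\|_F^2\le q\Delta$. A core node is adjacent to at most one $u_j$, so \eqref{eq:clean} also gives
\[
\|A\Gamma_0\|_F^2\le\sum_i|\{j:u_j\in N_i\}|^2\le n+\Delta\sum_j|N_{u_j}\cap R|\le n+\Delta^2\sum_jw(N_{u_j}\cap R)=o(q\Delta^2).
\]
Hence
\begin{equation}\label{eq:Gamma}
\|L\Gamma-D\Gamma/\Delta\|_F=o(\sqrt q).
\end{equation}
The matrix $\Gamma$ is supported on links and $\Lambda$ on nonadjacent pairs, so their supports are disjoint.

\textit{Step 5: a variational bound.} Let $1\le\tau\le2/(1+|\rho|)$, so that $\Phi=2\tau L^{-1}-\tau^2I\succeq0$. For any matrix $Q$, we have $\langle M-LQ,\Phi(M-LQ)\rangle\ge0$. Therefore
\[
\frac{\Delta^2J^2}{\|M\|_F^2}\ge2\tau\Delta J-\tau^2\|M\|_F^2=\langle M,\Phi M\rangle\ge\langle2M-LQ,\ 2\tau Q-\tau^2LQ\rangle.
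\]
Choose
\[
Q=-\Gamma+\frac{\Lambda}{(1-\rho)\kappa\Delta}.
\]
Both $M$ and $Q$ have Frobenius norm $O(\sqrt q)$. By \eqref{eq:Lambda} and \eqref{eq:Gamma}, replacing $LQ$ with $(\Lambda-D\Gamma)/\Delta$ changes the last inner product by $o(q)$. We evaluate the result entry by entry.

An entry of $\Gamma$ in row $i$ contributes
\[
(2-d_i/\Delta)(2\tau-\tau^2d_i/\Delta)+o(1)\ge2\tau-\tau^2-o(1).
\]
If $r<q$, some node is adjacent to all nodes of two cores, so $\kappa\le1/2+o(1)$. Since $\tau\le g$, we then have $g\tau/\kappa\ge\tau^2$ for large $n$, and an entry of $\Lambda$ contributes
\[
\Big(2M_{ij}-\frac1\Delta\Big)\frac{g\tau/\kappa-\tau^2}{\Delta}\ge\frac{g\tau/\kappa-\tau^2}{\Delta^2}.
\]
Summing,
\[
\frac{\Delta^2J^2}{\|M\|_F^2}\ge2r(2\tau-\tau^2)+2(q-r)\kappa(g\tau-\kappa\tau^2)-o(q),\qquad q=(1+o(1))\frac n{\kappa\Delta}.
\]
If $r=q$, take $\tau=1$. Then \eqref{eq:goal} follows from $\kappa\le1+o(1)$. If $r<q$, the bound $\kappa\le1/2+o(1)$ shows that the right side is at least
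\[
\Big(\min\{4(2\tau-\tau^2),\ 2g\tau-\tau^2\}-o(1)\Big)\frac n\Delta.
\]
For $\rho\ge0$ we have $g\ge2$, and $\tau=1$ makes the minimum at least $3$. For $\rho<0$ we have $g=2/(1+|\rho|)$, so $\tau=g\wedge\sqrt2$ is allowed. The first term is then at least $8(\sqrt2-1)>2$, and the second is at least $\tau^2=2\wedge g^2$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Computations for the Two Rings}
\begin{proof}[Proof of Proposition \ref{prop:rings}]
On both rings, $S^{-1}P(G)=L^{-1}M/\Delta$ and $\|L^{-1}\|_2\le2/(1-|\rho|)$.

\textit{Bridged ring.} Endpoints of bridges have degree $\Delta$, and all other nodes have degree $\Delta-1$. Let $\epsilon=1/(\Delta-1)-1/\Delta$. For distinct $i,j$ in one clique, $M_{ij}$ is $-\epsilon$ times the number of endpoints in that clique other than $i$ and $j$. Every diagonal entry is $-2h\epsilon$. The two ends of a bridge have no common neighbor, so their entry is $-a$. All other entries lie in $[0,2/\Delta]$.

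The rows of $M$ sum to zero because $P(1)=0$. Hence $\|M_i\|_1\le2+4h/(\Delta-1)$ for the $2qh$ endpoints, and $\|M_i\|_1\le4h/(\Delta-1)$ for the remaining nodes. It follows that
\[
\sum_i\|M_i\|_1^2\lesssim qh+qh^2/\Delta\lesssim n_*.
\]

Now let $h=1$, and let $\Gamma$ be the adjacency matrix of the bridges. The entries of $M+\Gamma$ are $O(1/\Delta)$ and their absolute sum is $O(q)$, so $\|M+\Gamma\|_F^2\lesssim q/\Delta$. Also
\[
\|L\Gamma-\Gamma\|_F^2=\rho^2\|A\Gamma\|_F^2/\Delta^2\le2q/\Delta.
\]
Thus $\|L^{-1}M\|_F^2=(1+o(1))\|\Gamma\|_F^2=(2+o(1))n/\Delta$.

\textit{Overlapping ring.} Here $n=qm$. Shared nodes have degree $2m$, and the others have degree $m$. Two distinct unshared nodes of one clique have $t_{ij}=(m-3)/m+2/(2m)=a$, so $M_{ij}=0$. For unshared nodes of different cliques, $M_{ij}=1/\Delta$ if the cliques are consecutive and $M_{ij}=0$ otherwise.

The remaining entries are on the diagonal or involve a shared node. They equal $-1/m$ on the diagonal, $1/m$ for two adjacent shared nodes, and $1/(2m)$ for the other pairs at distance one or two. Only $O(qm)$ of them are nonzero.

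Let $\Lambda$ mark the pairs of unshared nodes in consecutive cliques. Then
\[
\|M-\Lambda/\Delta\|_F^2\lesssim q/m,\qquad\|\Lambda/\Delta\|_F^2=\frac{2q(m-1)^2}{\Delta^2}=(1+o(1))\frac n\Delta.
\]
The argument for \eqref{eq:Lambda} applies with $\kappa=1/2$, taking the unshared nodes of each clique as the cores. Hence $\|L^{-1}M\|_F^2=(4/(1-\rho)^2+o(1))n/\Delta$.
\end{proof}

\end{document}
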